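\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arccot}{arccot}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Guaranteed bounds to individual complex eigenvalues of preconditioned non-symmetric matrices and convection-diffusion-reaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study the eigenvalues of $\m P^{-1}(\m A+\m B)$, where the symmetric matrix $\m A$, the skew-symmetric matrix $\m B$ and the positive definite preconditioner $\m P$ are sums of local contributions. The contributions to $\m P$ are positive semi-definite, and their kernels lie in those of the corresponding contributions to $\m A$ and $\m B$. Gaynutdinova et al.~enclosed the whole spectrum in one rectangle and asked for an analogue of the finer localization known for $\m B=0$. From the same assumptions and local data we bound every ordered real part and every ordered imaginary part. For $0\le m<j$, the $j$-th largest real part exceeds the $(m+1)$-th largest local upper bound by at most $\beta\tan\frac{\pi m}{2j}$, where $\beta$ is the half-height of the rectangle. In this class of matrices the factor is the best possible for $1\le m\le j/2$; for $m>j/2$ we find the best factor up to an additive error of one. We also prove two modified forms of the pairing of eigenvalues with patches. For conforming Galerkin discretizations of convection-diffusion-reaction problems with bounded coefficients and Dirichlet conditions in dimension $d=2,3$, all but $C\varepsilon^{-d}$ eigenvalues can be paired, within distance $\varepsilon$, with real intervals given by the local diffusion data. The constant $C$ is explicit and independent of the mesh, and the exponent is optimal.

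\section{Introduction}

We derive guaranteed bounds to individual eigenvalues of preconditioned non-symmetric matrices in two settings: (a) general matrices assembled from local contributions and (b) conforming Galerkin discretizations of convection-diffusion-reaction problems. For symmetric problems such bounds are well understood. Motivated by Nielsen et al.~\cite{NTH}, Gergelits et al.~\cite{G} paired the eigenvalues of a finite element diffusion matrix, preconditioned by the Laplacian, one-to-one with the ranges of the coefficient over the supports of the basis functions. Two-sided bounds to all ordered eigenvalues were obtained for tensor data and elasticity in~\cite{LPZ} and for further discretizations in~\cite{PuLa}. Gaynutdinova et al.~\cite{GLPVZ} then admitted a skew-symmetric part. They attach a rectangle in the complex plane to each of the $N$ degrees of freedom (DOFs) and prove that the spectrum lies in the bounding box of these rectangles \cite[Lemma~2.6]{GLPVZ}. They also show that the union of the rectangles can miss some eigenvalues \cite[Remark~2.7]{GLPVZ}, and they leave open how the symmetric localization should be modified. This is the question we address.

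General matrix theory gives partial answers. Let $\beta$ be the half-height of the bounding box. Fan's majorization~\cite{Bhatia} bounds the $j$-th largest real part by the mean of the $j$ largest local upper bounds, which a few large local values can spoil. Kahan's theorem on nearly Hermitian matrices~\cite{Kahan}, with the exact constant due to Pokrzywa~\cite{Pokrzywa}, transfers the symmetric bounds with an error of order $\beta\ln N$. Its Schatten norm versions rest on Matsaev's theorem, see~\cite{GK,Hansmann}, whose sharp constants were recently given by Long~\cite{Long}. For sequences of discretized problems, one knows results on clustering and on the asymptotic distribution of the spectrum~\cite{BGS,GSC}, and mesh-independent singular value estimates for the lower order terms~\cite{AK,FKLR}. These do not assign eigenvalues to patches.

In setting (a) we keep the assumptions and the local data of~\cite{GLPVZ}. Our approach is to look at the spectrum from a point outside the convex hull of the rectangles and to compare the angles at which the eigenvalues and the rectangles are seen. This leads to the main result, Theorem~\ref{thmMain}. It contains both \cite[Lemma~2.6]{GLPVZ} and the individual bounds of the symmetric theory, and its correction term for the real parts depends only on $\beta$ and on the ratio $m/j$ of two indices. Theorem~\ref{thmSharp} shows that this term is optimal for $1\le m\le j/2$, and optimal up to an additive $\beta$ for $m>j/2$. Theorem~\ref{thmPair} gives two valid modifications of the pairing: one replaces the permutation by a doubly stochastic matrix, and the other pairs the real parts with widened intervals.

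In setting (b) the non-symmetric term is of lower order, and more is true. For Dirichlet problems with bounded coefficients in two and three dimensions, the pairing of~\cite{G} survives up to any tolerance, with a number of exceptions that is bounded independently of the mesh (Theorem~\ref{thmPDE}). All our statements concern eigenvalues. Since the matrices are in general not normal, we make no claim about the convergence of iterative solvers.

Section~\ref{secAlg} treats setting (a). Section~\ref{secPDE} treats setting (b) and contains an algorithm and an example. The last section lists what remains open.

Vectors and matrices are set in sans serif type. Eigenvalues are counted with algebraic multiplicities, and $\m X\le\m Y$ means that $\m Y-\m X$ is positive semi-definite. We write $s_1(\m X)\ge s_2(\m X)\ge\dots$ for the singular values, $\Vert\m X\Vert_p$ for their $\ell^p$ norm, $\Vert\m X\Vert=s_1(\m X)$, and $x_+=\max\{x,0\}$. The theorems of Courant--Fischer, Cauchy, Weyl and Lidskii, and the trace inequalities of H\"older and von Neumann, are used as in~\cite{Bhatia}.

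\section{Eigenvalue bounds for preconditioned non-symmetric matrices}\label{secAlg}

Throughout this section we consider $N\times N$ matrices
\[
\m A=\sum_{k=1}^{N_{\rm loc}}\m A_k,\qquad \m B=\sum_{k=1}^{N_{\rm loc}}\m B_k,\qquad \m P=\sum_{k=1}^{N_{\rm loc}}\m P_k,
\]
where $\m A_k$ are Hermitian, $\m B_k$ are skew-Hermitian, $\m P_k\ge0$, $\m P$ is positive definite, and
\begin{equation}\label{ker}
{\rm Ker}(\m P_k)\subseteq{\rm Ker}(\m A_k)\cap{\rm Ker}(\m B_k),\qquad k=1,\dots,N_{\rm loc}.
\end{equation}
For real matrices this is the setting of \cite[Section~2.2]{GLPVZ}. Terms with $\m P_k=0$ are discarded. The {\it patch} $S_j$ is the set of all $k$ such that row $j$ of $\m P_k$ is nonzero. Let $(\alpha_{\min})_j$ be the largest number and $(\alpha_{\max})_j$, $(\beta_{\max})_j$ the smallest numbers such that
\[
(\alpha_{\min})_j\m P_k\le\m A_k\le(\alpha_{\max})_j\m P_k,\qquad \pm\ii\m B_k\le(\beta_{\max})_j\m P_k\qquad\text{for all }k\in S_j .
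\]
They are extreme eigenvalues of the local pencils, as in~\cite{GLPVZ}. We set
\[
I_j=[(\alpha_{\min})_j,(\alpha_{\max})_j],\qquad R_j=\{x+\ii y;\ x\in I_j,\ |y|\le(\beta_{\max})_j\}.
\]
If $\m P_k\m v\ne0$, then
\begin{equation}\label{zeta}
\zeta_k(\m v):=\frac{\m v^*(\m A_k+\m B_k)\m v}{\m v^*\m P_k\m v}\in R_j\qquad\text{whenever }k\in S_j .
\end{equation}
If $\m P_k\m v=0$, the numerator and the denominator both vanish, and such terms are omitted from sums.

We sort the vectors $\alpha_{\min}$, $\alpha_{\max}$ and $\beta_{\max}$ separately and denote the results by
\[
\ug_1\ge\dots\ge\ug_N,\qquad \og_1\ge\dots\ge\og_N,\qquad \delta_1\ge\dots\ge\delta_N,
\]
respectively. The bounding box of the rectangles has the half-width $\alpha=(\og_1-\ug_N)/2$ and the half-height $\beta=\delta_1$. The eigenvalues $\lambda_1,\dots,\lambda_N$ of $\m P^{-1}(\m A+\m B)$ are numbered so that their real parts satisfy $\mu_1\ge\dots\ge\mu_N$. Their imaginary parts, sorted independently, are $\xi_1\ge\dots\ge\xi_N$. A {\it Schur basis} is a matrix $\m X$ such that $\m X^*\m{PX}=\m I$ and $\m X^*(\m A+\m B)\m X$ is upper triangular with the diagonal $\lambda_1,\dots,\lambda_N$.

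We need three lemmas. The first is the pairing theorem of Gergelits et al.~\cite{G}, whose argument we repeat in the present notation.

\begin{lem}\label{lemSym}
Let $\nu_1\ge\dots\ge\nu_N$ be the eigenvalues of $\m P^{-1}\m A$. There is a permutation $\sigma$ such that $\nu_{\sigma(j)}\in I_j$ for all $j$. In particular, $\ug_j\le\nu_j\le\og_j$.
\end{lem}
\begin{proof}
Any union of the intervals $I_j$ splits into disjoint closed intervals. By Hall's theorem it thus suffices to show that an interval $[x-\rho,x+\rho]$ containing $n$ of the $I_j$ contains at least $n$ eigenvalues. Let $\mathcal K$ be the union of the corresponding $n$ patches and $\m E=\sum_{k\in\mathcal K}(\m A_k-x\m P_k)$. Then $-\rho\m P\le\m E\le\rho\m P$. By~\eqref{ker}, the matrix $\m A-\m E-x\m P=\sum_{k\notin\mathcal K}(\m A_k-x\m P_k)$ annihilates $n$ coordinate vectors. So $x$ is an eigenvalue of $\m P^{-1}(\m A-\m E)$ of multiplicity at least $n$, and Weyl's theorem gives the claim.
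\end{proof}

The second lemma is also known. It is the trace identity in the majorization between the arguments of the eigenvalues and the phases of a sectorial matrix; see~\cite{WCKQ} and the references there.

\begin{lem}\label{lemArg}
Let $\m F$ and $\m G$ be Hermitian and $\m F$ positive definite. Let $z_l$ be the eigenvalues of $\m F+\ii\m G$ and $\kappa_l$ those of $\m F^{-1}\m G$. Then ${\rm Re}\,z_l>0$ and $\sum_l\arg z_l=\sum_l\arctan\kappa_l$, with arguments in $(-\frac\pi2,\frac\pi2)$.
\end{lem}
\begin{proof}
Replace $\m G$ by $t\m G$, $0\le t\le1$. The eigenvalues stay in the open right half-plane, because the field of values does. Both sums are continuous in $t$ and vanish at $t=0$. They agree modulo $2\pi$, since $\det(\m F+\ii t\m G)=\det\m F\prod_l(1+\ii t\kappa_l)$.
\end{proof}

For a Hermitian matrix $\m Y$ define the Hermitian matrix $\widehat{\m Y}$ by $\widehat{\m Y}_{kl}=-\ii\sgn(l-k)\m Y_{kl}$. The matrices $\m Y\pm\ii\widehat{\m Y}$ are triangular and have the same diagonal as $\m Y$. Comparing entries, we find for Hermitian $\m Y,\m H,\m C$ that
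\begin{gather}
\tr(\m Y\widehat{\m C})=-\tr(\widehat{\m Y}\m C),\label{dual}\\
\m H+\ii\m C\ \text{is upper triangular}\iff \m H+\widehat{\m C}\ \text{is diagonal}.\label{tri}
\end{gather}
The third lemma uses techniques that go back to the work of Gohberg and Krein on Volterra operators~\cite{GK}. Part (b) is a case of Matsaev's theorem with a slightly worse constant than the sharp one, $1+\sqrt2$.

\begin{lem}\label{lemHat}
{\rm(a)} If $\m Q\in\mathbb C^{n\times n}$ is an orthogonal projection of rank $r\ge1$, then
\[
\Vert\widehat{\m Q}\Vert_1\le r\Big(1+\frac2\pi\ln\frac nr\Big).
\]
{\rm(b)} If $\m Y$ is Hermitian, then $\Vert\widehat{\m Y}\Vert_p\le\sqrt6\,\Vert\m Y\Vert_p$ for $p=4$ and $p=4/3$.
\end{lem}
\begin{proof}
(a) Put $q=n/r$. The diagonal entries of $\m Q$ are nonnegative and their sum is $r$, so
\[
\Vert\widehat{\m Q}\Vert_2^2=r-\sum_l\m Q_{ll}^2\le r(1-1/q).
\]
Hence $\Vert\widehat{\m Q}\Vert_1\le\sqrt n\,\Vert\widehat{\m Q}\Vert_2\le r\sqrt{q-1}$, which settles the case $q\le2$.

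Let $q>2$ and $t>0$, and let $n_\pm$ be the number of eigenvalues of $\pm\widehat{\m Q}$ greater than $t$. Apply Lemma~\ref{lemArg} to $\m F=\m Q+\varepsilon\m I$ and $\m G=\pm\widehat{\m Q}-t\m I$, where $\varepsilon>0$. Since $\m F+\ii\m G$ is triangular,
\[
\sum_{l=1}^n\Big(\frac\pi2+\arctan\kappa_l\Big)=\sum_{l=1}^n\arctan\frac{\m Q_{ll}+\varepsilon}{t}.
\]
All terms on the left are positive. The matrix $\m G$ is positive definite on a subspace of dimension $n_\pm$, which meets ${\rm Ker}(\m Q)$ in dimension at least $n_\pm-r$. By the Courant--Fischer theorem, $n_\pm$ of the $\kappa_l$ are positive, and at least $n_\pm-r$ of them tend to $+\infty$ as $\varepsilon\to0$. Using the concavity of $\arctan$ on the right, we get $\pi n_\pm-\pi r/2\le n\arccot(qt)$. Thus at most $r+\frac{2n}\pi\arccot(qt)$ singular values of $\widehat{\m Q}$ exceed $t$.

We integrate this bound over $0<t<t_0:=3/11$ and use $(x-t_0)_+\le x^2/(4t_0)$ for the remaining parts of the singular values. This gives
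\[
\frac1r\Vert\widehat{\m Q}\Vert_1\le t_0+\frac2\pi\int_0^{qt_0}\arccot x\,\dd x+\frac{1-1/q}{4t_0}.
\]
For $u>0$ we have
\[
\int_0^u\arccot x\,\dd x=1+\ln u+\int_u^\infty\Big(\frac1x-\arctan\frac1x\Big)\dd x\le1+\ln u+\frac1{6u^2}.
\]
Therefore
\[
\frac1r\Vert\widehat{\m Q}\Vert_1\le\frac2\pi\ln q+\Big[t_0+\frac1{4t_0}+\frac2\pi(1+\ln t_0)\Big]+\Big[\frac1{3\pi t_0^2q^2}-\frac1{4t_0q}\Big].
\]
The first bracket equals $0.9988\ldots$, and the second is negative for $q>2$.

(b) By triangularity, $\tr(\m Y+\ii\widehat{\m Y})^4=\sum_l\m Y_{ll}^4\le\tr\m Y^4$. The real part of the expanded left-hand side is $\tr\m Y^4+\tr\widehat{\m Y}^4$ minus six traces, each of modulus at most $\Vert\m Y\Vert_4^2\Vert\widehat{\m Y}\Vert_4^2$. This proves the case $p=4$. The case $p=4/3$ follows by duality from~\eqref{dual}.
\end{proof}

\subsection{Bounds to individual real and imaginary parts}

We first compare the eigenvalues with the rectangles as seen from an exterior point. This comparison uses the position and the height of each rectangle.

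\begin{thm}\label{thmAngle}
All $\lambda_l$ lie in the convex hull $K$ of $R_1\cup\dots\cup R_N$. Let $z\in\mathbb C\setminus K$, and let $\vartheta$ be a continuous branch of $\arg(\cdot-z)$ on $K$, or the negative of such a branch. Let $\theta_1\ge\dots\ge\theta_N$ be the sorted numbers $\max_{R_j}\vartheta$. Then every set $J$ of $n$ indices satisfies
\[
\sum_{l\in J}\vartheta(\lambda_l)\le\theta_1+\dots+\theta_n .
\]
\end{thm}
\begin{proof}
An eigenvalue with an eigenvector $\m v$ is a convex combination of the points $\zeta_k(\m v)$, so it lies in $K$.

Choose $\phi$ such that $\ee^{\ii\phi}(K-z)$ lies in the open right half-plane. Adding a constant to $\vartheta$ does not change the claim. For a branch of the argument we may thus assume $\vartheta(\zeta)=\arg(\ee^{\ii\phi}(\zeta-z))\in(-\frac\pi2,\frac\pi2)$. Write
\[
\ee^{\ii\phi}(\m A_k+\m B_k-z\m P_k)=\m F_k+\ii\m G_k
\]
with Hermitian $\m F_k$, $\m G_k$, and let $\m F$, $\m G$ be their sums. By~\eqref{zeta}, $\m F$ is positive definite and $\m G_k\le\tan(\max_{R_j}\vartheta)\,\m F_k$ for $k\in S_j$.

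Let $\m v$ vanish at the $l-1$ indices which give $\theta_1,\dots,\theta_{l-1}$. Every $k$ with $\m P_k\m v\ne0$ belongs to the patch of one of the remaining indices. Hence
\begin{equation}\label{codim}
\m v^*\m{Gv}\le\tan\theta_l\ \m v^*\m{Fv}
\end{equation}
on a subspace of codimension $l-1$.

Let the columns of $\m X_J\in\mathbb C^{N\times n}$ be a $\m P$-orthonormal basis of an invariant subspace on which $\m P^{-1}(\m A+\m B)$ has the eigenvalues $\lambda_l$, $l\in J$. Such a basis exists by Schur's theorem. The matrix $\m X_J^*(\m F+\ii\m G)\m X_J$ has the eigenvalues $\ee^{\ii\phi}(\lambda_l-z)$, $l\in J$. By~\eqref{codim}, the $l$-th largest eigenvalue of $(\m X_J^*\m F\m X_J)^{-1}\m X_J^*\m G\m X_J$ is at most $\tan\theta_l$. Lemma~\ref{lemArg} now gives the claim. For the negative of a branch, replace $\m G_k$ by $-\m G_k$.
\end{proof}

For $0\le\rho<1$ let
\[
\Psi(\rho)=\min\Big\{\tan\frac{\pi\rho}2,\ 1+\frac2\pi\ln\frac1{1-\rho}\Big\}.
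\]
Note that $\Psi(\rho)=\tan(\pi\rho/2)$ for $\rho\le1/2$.

\begin{thm}\label{thmMain}
For all integers $0\le m<j\le N$,
\begin{gather}
\mu_j\le\og_{m+1}+\beta\,\Psi(m/j),\qquad \mu_{N+1-j}\ge\ug_{N-m}-\beta\,\Psi(m/j),\label{mainRe}\\
\max\{\xi_j,-\xi_{N+1-j}\}\le\delta_{m+1}+\alpha\,\Psi(m/j).\label{mainIm}
\end{gather}
\end{thm}
\begin{proof}
It suffices to prove the first inequality in~\eqref{mainRe}. The second follows by applying it to the contributions $-(\m A_k+\m B_k)$. Similarly,~\eqref{mainIm} follows by applying it to $\mp\ii(\m A_k+\m B_k-x_0\m P_k)$ with $x_0=(\og_1+\ug_N)/2$.

We show first that for all $s\in\mathbb R$ and $\eta>\beta$,
\begin{equation}\label{family}
\mu_j\le s+\eta\tan\Big(\frac1j\sum_{l=1}^j\arctan\frac{(\og_l-s)_+}{\eta-\beta}\Big).
\end{equation}
We may assume $t:=\mu_j-s>0$. The functions
\[
\vartheta_\pm(x+\ii y)=\arctan\frac{x-s}{\eta\mp y}
\]
differ on $K$ by constants from $\pm\arg(\cdot-z_\pm)$, where $z_\pm=s\pm\ii\eta\notin K$. Theorem~\ref{thmAngle} yields
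\[
\sum_{l=1}^j\vartheta_\pm(\lambda_l)\le\sum_{l=1}^j\arctan\frac{(\og_l-s)_+}{\eta-\beta}.
\]
The function $u\mapsto\arctan(t/u)$ is convex for $u>0$. For $l\le j$ and $y={\rm Im}\,\lambda_l$ we therefore have
\[
\vartheta_+(\lambda_l)+\vartheta_-(\lambda_l)\ge\arctan\frac t{\eta-y}+\arctan\frac t{\eta+y}\ge2\arctan\frac t\eta ,
\]
and~\eqref{family} follows. From now on let $s=\og_{m+1}$. At most $m$ terms of the sum in~\eqref{family} are nonzero, and each is less than $\pi/2$. Letting $\eta\to\beta$, we obtain $\mu_j\le s+\beta\tan\frac{\pi m}{2j}$.

It remains to prove the logarithmic bound. Let $\m X_j$ consist of the first $j$ columns of a Schur basis, and put $\m H=\m X_j^*\m A\m X_j$ and $\m C=-\ii\m X_j^*\m B\m X_j$. Then $\Vert\m C\Vert\le\beta$, and $\m H+\widehat{\m C}=\diag(\mu_1,\dots,\mu_j)$ by~\eqref{tri}. By Lemma~\ref{lemSym} and Cauchy interlacing, at most $m$ eigenvalues of $\m H$ exceed $s$. So there is an orthogonal projection $\m Q$ of rank $r=j-m$ with $\tr(\m{QH})\le rs$. By~\eqref{dual} and Lemma~\ref{lemHat}(a),
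\[
r\mu_j\le\tr\big(\m Q(\m H+\widehat{\m C})\big)\le rs+\beta\Vert\widehat{\m Q}\Vert_1\le rs+r\beta\Big(1+\frac2\pi\ln\frac j{j-m}\Big).\qedhere
\]
\end{proof}

\begin{remark}
The case $m=0$ of Theorem~\ref{thmMain} is \cite[Lemma~2.6]{GLPVZ}. The case $\m B=0$, $m=j-1$ gives the bounds $\ug_j\le\mu_j\le\og_j$ of~\cite{LPZ,PuLa}. Taking $s=\og_j$ and $\eta\to\infty$ in~\eqref{family} gives Fan's bound $\mu_j\le(\og_1+\dots+\og_j)/j$.

Inserting Schatten norm estimates in the last step of the proof would give less. The Frobenius norm yields the factor $\sqrt{m/(j-m)}$, whereas $\Psi(m/j)$ is of order $m/j$ for small $m/j$. The sharp constants of~\cite{Long} yield $\min_{p\ge2}\cot(\frac\pi{2p})(1-m/j)^{-1/p}$, which is asymptotically $\ee\,\Psi(m/j)$ as $m/j\to1$.
\end{remark}

\begin{ex}
Let $N$ be a multiple of $100$ and $\beta=1$. Let $(\alpha_{\max})_j=L>1$ for one percent of the DOFs, as for a stiff inclusion, and $(\alpha_{\max})_j=1$ for the others. For $j=N/10$, the bound of~\cite{GLPVZ} is $\mu_j\le L$, Fan's bound is $1+(L-1)/10$, and Kahan's bound grows like $\ln N$. Theorem~\ref{thmMain} gives $\mu_j\le1+\tan(\pi/20)<1.16$ for all $L$ and $N$.
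\end{ex}

\subsection{Sharpness of the bounds to real parts}

We now test the factor in~\eqref{mainRe} on real matrices. The matrix product used below is a characteristic function in the sense of Liv\v sic~\cite{Brodskii}, and the way we choose its factors resembles the spectral tetris construction of tight frames~\cite{CFMWZ}. The blocks used for $m>j/2$ are extremal matrices for the problem of Kahan and Pokrzywa~\cite{Kahan,Pokrzywa}.

\begin{thm}\label{thmSharp}
Let $1\le m<j\le N$. Let $\Psi^*$ be the smallest number such that $\mu_j\le\og_{m+1}+\beta\Psi^*$ for all real $N\times N$ matrices satisfying the assumptions of this section. Then
\begin{align*}
&\Psi^*=\tan\frac{\pi m}{2j}&&\text{if }m\le j/2,\\
&\frac2\pi\ln\frac j{j-m}<\Psi^*\le1+\frac2\pi\ln\frac j{j-m}&&\text{if }m>j/2.
\end{align*}
\end{thm}
\begin{proof}
The upper bounds are in Theorem~\ref{thmMain}.

{\it Step 1: reduction.} Let $\m H$ and $\m S\ne0$ be real $j\times j$ matrices, symmetric and skew-symmetric, respectively. Suppose that $\m H$ has at most $m$ positive eigenvalues and that all eigenvalues of $\m H+\m S$ equal some $t>0$. We claim that $\Psi^*\ge t/\Vert\m S\Vert$. After an orthogonal change of basis, $\m H$ is diagonal. Pad both matrices with zeros to the size $N$. For $0<\varepsilon<1$ and the coordinate vectors $\m e_k$, $k\le N$, put
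\[
(\m A_k,\m B_k,\m P_k)=(\m H_{kk}\m e_k\m e_k^T,\,0,\,\varepsilon\m e_k\m e_k^T),\qquad
(\m A_{N+1},\m B_{N+1},\m P_{N+1})=(0,\,\m S,\,(1-\varepsilon)\m I).
\]
Then $\m P=\m I$, $\mu_j=t$, $\og_{m+1}=0$ and $\beta=\Vert\m S\Vert/(1-\varepsilon)$. The claim follows as $\varepsilon\to0$.

{\it Step 2: a factorization of $-\m I$.} Let $m\le j/2$ and $\theta=\pi m/j\le\pi/2$. For a unit vector $\m v\in\mathbb R^m$, the matrix $\m U_{\m v}(\psi)=\m I+(\ee^{\ii\psi}-1)\m{vv}^T$ is symmetric and unitary, with determinant $\ee^{\ii\psi}$. For $0\le k\le j$ write $k\theta=p\pi+\phi$ with an integer $p$ and $0\le\phi<\pi$. Define the $m\times m$ matrix
\[
\m Z_k=\diag(\underbrace{-1,\dots,-1}_{p},\ee^{\ii\phi},1,\dots,1),\qquad\text{so that }\m Z_j=-\m I .
\]
We show that $\m Z_k$ is a product of $k$ matrices of the form $\m U_{\m v}(\theta)$. This is clear for $k=0,1$. To pass from $k$ to $k+2\le j$, put $\chi=\phi+2\theta<2\pi$ and consider $\m U_{\m v}(\theta)\m Z_k\m U_{\m v}(\theta)$.

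If $\chi\le\pi$, the choice $\m v=\m e_{p+1}$ gives $\m Z_{k+2}$. If $\chi>\pi$, then $p+2\le m$, and we take $\m v$ in the plane of $\m e_{p+1}$ and $\m e_{p+2}$. Only the corresponding $2\times2$ block changes; call it $\m M_{\m v}$. It is unitary with determinant $\ee^{\ii\chi}$, so $\ee^{-\ii\chi/2}\det(\m I+\m M_{\m v})$ is real. This number equals $4\cos(\chi/2)<0$ for $\m v=\m e_{p+1}$, and $4\cos(\phi/2)\cos\theta\ge0$ for $\m v=\m e_{p+2}$. Hence it vanishes for some $\m v$, and then $\m M_{\m v}$ has the eigenvalues $-1$ and $\ee^{\ii(\chi-\pi)}$.

The real and imaginary parts of the symmetric unitary matrix $\m M_{\m v}$ are commuting real symmetric matrices. So a real orthogonal similarity turns our product into $\m Z_{k+2}$, and it preserves the form of the factors. The induction is complete. We have obtained unit vectors $\m v_1,\dots,\m v_j\in\mathbb R^m$ such that
\[
\m W(\psi):=\m U_{\m v_j}(\psi)\cdots\m U_{\m v_1}(\psi)\qquad\text{satisfies}\qquad\m W(\theta)=-\m I .
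\]

{\it Step 3: the case $m\le j/2$.} Define $\m H_{kl}=\m v_k^T\m v_l$ and $\m S_{kl}=\sgn(l-k)\,\m v_k^T\m v_l$. The rank of $\m H$ is at most $m$, and $\m H+\m S$ is triangular with unit diagonal. In particular $\m S\ne0$. By Step~1 it suffices to prove that $y:=\Vert\m S\Vert\le\cot(\theta/2)$.

Let $\m{Sx}=\ii y\m x$ with $\m x\ne0$, and put
\[
\m w_k=\sum_{l>k}\m x_l\m v_l-\sum_{l\le k}\m x_l\m v_l,\qquad k=0,\dots,j.
\]
Then $\m v_k^T\m w_{k-1}=\m x_k+(\m{Sx})_k=(1+\ii y)\m x_k$. Since $1-\frac2{1+\ii y}=\ee^{\ii\psi_0}$ for $\psi_0=2\arccot y$, we get
\[
\m w_k=\m w_{k-1}-2\m x_k\m v_k=\m U_{\m v_k}(\psi_0)\m w_{k-1}.
\]
Thus $\m w_0\ne0$, as otherwise $\m x=0$. Since $\m w_j=-\m w_0$, the matrix $\m W(\psi_0)$ has the eigenvalue $-1$.

The family $\m W(\psi)$ is unitary and analytic for real $\psi$. Its eigenvalues can therefore be written as $\ee^{\ii\phi_l(\psi)}$, $l=1,\dots,m$, with real analytic $\phi_l$ and $\phi_l(0)=0$; see \cite[Chapter~II]{Kato}. By the product rule, $-\ii\m W^*\m W'$ is a sum of $j$ orthogonal projections of rank one. The derivatives $\phi_l'$ are Rayleigh quotients of this matrix, so $\phi_l'\ge0$. Moreover, $\sum_l\phi_l(\psi)=j\psi$, because $\det\m W(\psi)=\ee^{\ii j\psi}$.

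The $m$ numbers $\phi_l(\theta)$ are positive odd multiples of $\pi$ with the sum $m\pi$, so all of them equal $\pi$. Each $\phi_l$ is thus analytic, non-decreasing and non-constant, hence strictly increasing. It follows that $0<\phi_l(\psi)<\pi$ for $0<\psi<\theta$. Therefore $\psi_0\ge\theta$, that is, $y\le\cot(\theta/2)$.

{\it Step 4: the case $m>j/2$.} Let $r=j-m$ and $q=\lfloor j/r\rfloor\ge2$. Let $\m Q$ be the $q\times q$ projection with all entries $1/q$, and $t=\Vert\widehat{\m Q}\Vert_1$. The matrix $\m C=-\sgn(\widehat{\m Q})$, defined by spectral calculus, is an odd real polynomial in $\widehat{\m Q}$. It is thus Hermitian with purely imaginary entries, and $\Vert\m C\Vert=1$.

Put $\m H_0=t\m I-\widehat{\m C}$. By~\eqref{tri}, $\m H_0+\ii\m C$ is a real triangular matrix with all diagonal entries equal to $t$. By~\eqref{dual}, $\tr(\m Q\m H_0)=0$, so $\m H_0$ has a non-positive eigenvalue. Step~1, applied to the direct sum of $r$ copies of $\m H_0+\ii\m C$ and of the matrix $t\m I$ of size $j-qr$, gives $\Psi^*\ge t$.

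The skew-circulant matrix $\widehat{\m Q}$ has the eigenvalues $q^{-1}\cot x_l$, where $x_l=(2l-1)\pi/(2q)$ and $l=1,\dots,q$. Hence $t=\frac2q\sum_{l\ge1}f(x_l)$, where $f=\cot$ on $(0,\frac\pi2]$ and $f=0$ beyond. Since $f$ is convex, the trapezoidal rule overestimates its integral over $(x_1,\infty)$, and
\[
t\ge\frac1q\cot x_1-\frac2\pi\ln\sin x_1\ge\frac12-\frac2\pi\ln\sin\frac\pi{2q}.
\]
For $q\ge2$ we have $(q+1)\sin\frac\pi{2q}\le3/\sqrt2<\ee^{\pi/4}$. Thus $t>\frac2\pi\ln(q+1)>\frac2\pi\ln(j/r)$.
\end{proof}

\begin{remark}
Step~1 uses one contribution of full rank, which the assumptions permit. If $m$ divides $j$, contributions with at most two nonzero rows suffice. Indeed, for $m=1$ an orthogonal similarity makes $\m S$ tridiagonal and $\m H=j\m e_1\m e_1^T$. For $\eta>\Vert\m S\Vert$, the Cholesky factorization writes $\eta\m I-\ii\m S$ as a sum of positive semi-definite matrices $\eta\m P_k'-\ii\m B_k'$, each supported on at most two neighbouring indices. Here $\m P_k'$ is real diagonal and $\m B_k'$ is real skew-symmetric, so $\pm\ii\m B_k'\le\eta\m P_k'$. The triples $(0,\m B_k',(1-\varepsilon)\m P_k')$ can then replace the last contribution. For $m>1$ take a direct sum of $m$ such examples of size $j/m$.
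\end{remark}

\subsection{Pairing of eigenvalues and patches}

By \cite[Remark~2.7]{GLPVZ}, there need not be a permutation $\sigma$ with $\lambda_{\sigma(j)}\in R_j$ for all $j$. We give two modifications which always hold. The first has the form of the relation found by Pereira~\cite{Pereira} and Malamud~\cite{Malamud} between the spectra of a normal matrix and of its compression. For $r=1$, the second amounts to combining Kahan's estimate with Lemma~\ref{lemSym}.

\begin{thm}\label{thmPair}
{\rm(a)} There are a doubly stochastic matrix $\m D\in\mathbb R^{N\times N}$ and points $z_{lj}\in R_j$ such that
\[
\lambda_l=\sum_{j=1}^N\m D_{lj}z_{lj},\qquad l=1,\dots,N.
\]
{\rm(b)} Put $\varepsilon_r=\beta(1+\frac2\pi\ln\frac Nr)$. There is a permutation $\sigma$ such that, for every $r=1,\dots,N$, fewer than $r$ indices $j$ satisfy $\mu_{\sigma(j)}>(\alpha_{\max})_j+\varepsilon_r$, and fewer than $r$ indices satisfy $\mu_{\sigma(j)}<(\alpha_{\min})_j-\varepsilon_r$.
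\end{thm}
\begin{proof}
Let $\m X=(\m x_1,\dots,\m x_N)$ be a Schur basis.

(a) Put $w_{lk}=\m x_l^*\m P_k\m x_l$. Then $\sum_kw_{lk}=1$ and $\lambda_l=\sum_kw_{lk}\zeta_k(\m x_l)$. Further, $t_k:=\sum_lw_{lk}=\tr(\m P^{-1}\m P_k)>0$ and $\sum_kt_k=N$. For any set $\mathcal K$ of contributions we have $0\le\sum_{k\in\mathcal K}\m P_k\le\m P$, and hence
\[
\sum_{k\in\mathcal K}t_k\le{\rm rank}\sum_{k\in\mathcal K}\m P_k\le\#\{j;\ S_j\cap\mathcal K\ne\emptyset\}.
\]
This is the condition of the weighted form of Hall's theorem, the supply-demand theorem~\cite{Gale}. It provides numbers $f_{kj}\ge0$, vanishing unless $k\in S_j$, with $\sum_jf_{kj}=t_k$ and $\sum_kf_{kj}=1$. The matrix $\m D_{lj}=\sum_kw_{lk}f_{kj}/t_k$ is doubly stochastic, and
\[
\lambda_l=\sum_{j}\sum_{k\in S_j}\frac{w_{lk}f_{kj}}{t_k}\,\zeta_k(\m x_l).
\]
By~\eqref{zeta} and convexity, the inner sum is $\m D_{lj}$ times a point of $R_j$.

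(b) Let $\m H=\m X^*\m{AX}$ and $\m C=-\ii\m X^*\m{BX}$. The eigenvalues of $\m H$ are $\nu_l$, and those of $\m H+\widehat{\m C}$ are $\mu_l$. By Lidskii's theorem, the sum of any $r$ of the numbers $\pm(\mu_l-\nu_l)$, with a fixed sign, is at most the sum of the $r$ largest eigenvalues of $\pm\widehat{\m C}$. The latter equals $\pm\tr(\m Q\widehat{\m C})$ for an orthogonal projection $\m Q$ of rank $r$. By~\eqref{dual} and Lemma~\ref{lemHat}(a) it is at most $r\varepsilon_r$. It remains to take $\sigma$ from Lemma~\ref{lemSym}.
\end{proof}

\begin{remark}
For every $r<N/2$, part (b) fails if $\varepsilon_r$ is reduced by $\beta$. To see this, take the example of Step~4 with $j=N$, $m=N-r$ and small $\varepsilon$. At least $r$ rectangles lie in the closed left half-plane, while all eigenvalues are real and greater than $\frac2\pi\beta\ln\frac Nr$.
\end{remark}

\section{Eigenvalue pairing for the Galerkin method and convection-diffusion-reaction problems}\label{secPDE}

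Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral domain divided into elements $\tau_k$. We consider
\[
-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
and a preconditioner with the reference data $a_{\rm p}$ and $c_{\rm p}\ge0$. All coefficients are real and essentially bounded. The tensors $a$ and $a_{\rm p}$ are symmetric and uniformly positive definite, with $a_{\rm p}\ge a_0I$ for some $a_0>0$. Let $\varphi_1,\dots,\varphi_N$ be a real basis of a subspace $V_h\subset H^1_0(\Omega)$, and
\begin{align*}
(\m A+\m B)_{ij}&=\int_\Omega a\nabla\varphi_j\cdot\nabla\varphi_i+(b\cdot\nabla\varphi_j+c\varphi_j)\varphi_i\,\dd x,\\
\m P_{ij}&=\int_\Omega a_{\rm p}\nabla\varphi_j\cdot\nabla\varphi_i+c_{\rm p}\varphi_j\varphi_i\,\dd x .
\end{align*}
We assume nothing about the shape of the elements, the polynomial degree or the P\'eclet number. We do not require~\eqref{ker} for the element matrices either. That condition typically fails for $c_{\rm p}=0$, because the local skew-symmetric matrices do not annihilate constants.

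Let $g_-(x)$ and $g_+(x)$ be the smallest and largest eigenvalues of $a_{\rm p}(x)^{-1}a(x)$. Let $\Omega_j$ be the union of the elements on which $\varphi_j$ does not vanish identically. The intervals
\[
I_j^0=\big[\operatorname*{ess\,inf}_{\Omega_j}g_-,\ \operatorname*{ess\,sup}_{\Omega_j}g_+\big]
\]
depend on the diffusion data only. Denote their separately sorted left and right ends by $\ug^0_1\ge\dots\ge\ug^0_N$ and $\og^0_1\ge\dots\ge\og^0_N$. The lower order terms enter through the number
\begin{equation}\label{omega}
\omega=\ell\,\Vert a_{\rm p}^{-1/2}b\Vert_{L^\infty}+\ell^2\,\Vert c-g_-c_{\rm p}\Vert_{L^\infty},\qquad \ell=\frac{|\Omega|^{1/d}}{\sqrt{2\pi a_0}},
\end{equation}
where vectors are measured in the Euclidean norm. This number does not depend on $V_h$. As before, $\lambda_j$ are the eigenvalues of $\m P^{-1}(\m A+\m B)$, with real parts $\mu_1\ge\dots\ge\mu_N$.

\begin{thm}\label{thmPDE}
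There is a permutation $\sigma$ such that, for every $\varepsilon>0$,
\begin{equation}\label{count}
\#\{j;\ {\rm dist}(\lambda_{\sigma(j)},I_j^0)>\varepsilon\}\le(13\,\omega/\varepsilon)^d .
\end{equation}
Moreover, for $1\le r\le j$ and $1\le r'\le N+1-j$,
\begin{equation}\label{indiv}
\ug^0_{j+r'-1}-11\,\omega\,(r')^{-1/d}\le\mu_j\le\og^0_{j-r+1}+11\,\omega\,r^{-1/d},
\end{equation}
and the $j$-th largest of the numbers $|{\rm Im}\,\lambda_l|$ is at most $2\omega j^{-1/d}$.
\end{thm}
\begin{proof}
Define the symmetric matrix
\[
\m A^0_{ij}=\int_\Omega a\nabla\varphi_j\cdot\nabla\varphi_i+g_-c_{\rm p}\varphi_j\varphi_i\,\dd x .
\]
The element contributions satisfy
\[
(\operatorname*{ess\,inf}_{\tau_k}g_-)\,\m P_k\le\m A_k^0\le(\operatorname*{ess\,sup}_{\tau_k}g_+)\,\m P_k .
\]
So Lemma~\ref{lemSym} applies to the eigenvalues $\nu_1\ge\dots\ge\nu_N$ of $\m P^{-1}\m A^0$. It gives a permutation $\sigma$ with $\nu_{\sigma(j)}\in I_j^0$, and $\ug_j^0\le\nu_j\le\og_j^0$. With a Schur basis $\m X$, write $\m X^*(\m A+\m B)\m X=\m H+\m E$, where $\m H=\m X^*\m A^0\m X$.

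We first estimate the singular values of $\m E$, in the manner of~\cite{AK,FKLR}. Equip the complexification of $V_h$ with the inner product given by $\m P$. Then $\m E$ represents the operator $\iota^*F$ in an orthonormal basis, where $\iota:V_h\to L^2(\Omega)$ is the embedding and $Fu=b\cdot\nabla u+(c-g_-c_{\rm p})u$. Let $\Lambda_l$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$, and $v_d$ the volume of the unit ball. The Li--Yau inequality~\cite{LiYau} gives
\[
\Lambda_l\ge\frac{4\pi^2d}{d+2}\Big(\frac l{v_d|\Omega|}\Big)^{2/d}\ge2\pi\Big(\frac l{|\Omega|}\Big)^{2/d},\qquad d=2,3.
\]
By the min-max principle, $s_l(\iota)\le(a_0\Lambda_l)^{-1/2}\le\ell\,l^{-1/d}$. The case $l=1$ implies $\Vert F\Vert\le\omega/\ell$. Hence
\begin{equation}\label{sv}
s_l(\m E)\le\omega\,l^{-1/d}.
\end{equation}

Let $J$ be any set of $r$ indices. Since ${\rm Im}\,\lambda_l={\rm Im}\,\m E_{ll}$, we have
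\begin{equation}\label{sumIm}
\sum_{l\in J}|{\rm Im}\,\lambda_l|\le\sum_{l=1}^rs_l(\m E)\le2\omega r^{1-1/d}.
\end{equation}
This proves the statement on the imaginary parts.

Next write $\m E=\m E_1+\ii\m E_2$ with Hermitian $\m E_1,\m E_2$. By~\eqref{tri}, $\m H+\m E_1+\widehat{\m E}_2=\diag(\mu_1,\dots,\mu_N)$. By Lidskii's theorem, $\sum_{l\in J}|\mu_l-\nu_l|$ is at most the sum of the $r$ largest singular values of $\m E_1+\widehat{\m E}_2$. For a suitable Hermitian $\m Y$ of rank at most $r$ with $\Vert\m Y\Vert\le1$, this sum equals
\[
\tr\big(\m Y(\m E_1+\widehat{\m E}_2)\big)={\rm Re}\tr(\m{YE})-{\rm Im}\tr(\widehat{\m Y}\m E).
\]
By von Neumann's inequality and~\eqref{sv}, $|\tr(\m{YE})|\le2\omega r^{1-1/d}$. Using also H\"older's inequality and Lemma~\ref{lemHat}(b), we get
\begin{align*}
|\tr(\widehat{\m Y}\m E)|&\le\omega\Vert\widehat{\m Y}\Vert_4\Big(\sum_{l\le r}l^{-\frac4{3d}}\Big)^{3/4}+\omega\Vert\widehat{\m Y}\Vert_{4/3}\Big(\sum_{l>r}l^{-\frac4d}\Big)^{1/4}\\
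&\le\sqrt6\,\Big[\Big(\frac{3d}{3d-4}\Big)^{3/4}+\Big(\frac d{4-d}\Big)^{1/4}\Big]\omega r^{1-1/d}\le9\,\omega r^{1-1/d},
\end{align*}
where the sums were estimated by integrals. Thus
\begin{equation}\label{sumRe}
\sum_{l\in J}|\mu_l-\nu_l|\le11\,\omega r^{1-1/d}.
\end{equation}

If the set in~\eqref{count} has $r\ge1$ elements, then~\eqref{sumIm} and~\eqref{sumRe} give $r\varepsilon\le13\,\omega r^{1-1/d}$, which is~\eqref{count}. For $l\in J=\{j-r+1,\dots,j\}$ we have $\mu_l-\nu_l\ge\mu_j-\og^0_{j-r+1}$, so~\eqref{sumRe} yields the upper bound in~\eqref{indiv}. The lower bound follows in the same way with $J=\{j,\dots,j+r'-1\}$.
\end{proof}

The bounds~\eqref{indiv} require no global eigenvalue computation.

\medskip
{\bf Algorithm~1.} (Lower and upper bounds to $\mu_1,\dots,\mu_N$.)
\begin{itemize}
\item[1.] For every element $\tau_k$, find the extreme values of $g_-$ and $g_+$. Update the ends of $I_j^0$ for all DOFs $j$ of $\tau_k$, and update the two norms in~\eqref{omega}.
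\item[2.] Compute $\omega$ and sort the ends of the intervals to obtain $\ug^0$ and $\og^0$.
\item[3.] For every $j$, evaluate~\eqref{indiv} for several admissible $r$ and $r'$, for example the powers of two, and keep the best bounds.
\end{itemize}

For a continuous scalar coefficient and divergence-free convection, no exceptions are needed for the real parts in the limit. This extends the approximation by nodal values from~\cite{G}, though without its rate.

\begin{cor}
Let $a$ be scalar, positive and continuous on $\overline\Omega$, and let $a_{\rm p}=I$, $c=c_{\rm p}=0$ and $\nabla\cdot b=0$. Use continuous linear elements on simplicial meshes with maximal diameter $h$. Let $a_1\ge\dots\ge a_N$ be the values of $a$ at the interior nodes. Then $\max_j|\mu_j-a_j|\to0$ as $h\to0$.
\end{cor}
\begin{proof}
Fix $r$ and $\varepsilon>0$. By uniform continuity, $\og_j^0\le a_j+\varepsilon$ for all $j$ if $h$ is small. Since $\Omega$ is connected, $a(\overline\Omega)$ is an interval. For small $h$, each of its subintervals of length $\varepsilon$ contains $a_j$ for more than $r$ indices $j$. Hence $a_{j-r+1}\le a_j+\varepsilon$ for $j\ge r$, and $\max a\le a_j+\varepsilon$ for $j<r$.

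For $j\ge r$,~\eqref{indiv} gives $\mu_j\le a_j+2\varepsilon+11\omega r^{-1/d}$. The convection matrix is skew-symmetric, so $\mu_j\le\max a$, and the same bound holds for $j<r$. The lower bound is analogous. Since $r$ and $\varepsilon$ are arbitrary, the claim follows.
\end{proof}

\begin{ex}
We show that~\eqref{count} is optimal up to a factor depending only on $d$. Let $a=a_{\rm p}=I$, $c=c_{\rm p}=0$, and let $b\ne0$ be constant. Then $I_j^0=\{1\}$ and $\omega=|b|\,|\Omega|^{1/d}/\sqrt{2\pi}$. The eigenvalues have the form $1+\ii\xi$, where the numbers $\xi$ are the Ritz values of the compact self-adjoint operator in $H_0^1(\Omega)$ given by the form $-\ii\int_\Omega(b\cdot\nabla u)\overline v\,\dd x$.

If $w\in H_0^1(\Omega)$ solves $-\Delta w=\Lambda_lw$, then direct differentiation shows that
\[
u(x)=\ee^{\ii\,b\cdot x/(2\xi)}w(x),\qquad\xi=\pm\frac{|b|}{2\sqrt{\Lambda_l}},
\]
solves $b\cdot\nabla u=-\ii\xi\Delta u$. For a square, these eigenvalues also appear in \cite[Section~2.5.2]{FKLR}. The Ritz values converge along any sequence of spaces $V_h$ approximating $H_0^1(\Omega)$. For fixed $\varepsilon$, the left-hand side of~\eqref{count} is therefore eventually at least $2\,\#\{l;\ \Lambda_l<|b|^2/(4\varepsilon^2)\}$. By Weyl's law, this number is asymptotic to a positive multiple of $(\omega/\varepsilon)^d$ as $\varepsilon\to0$.
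\end{ex}

\section{Conclusion}

The local data from which~\cite{GLPVZ} obtains one enclosing rectangle also bound every ordered real and imaginary part of the spectrum. The pairing known for symmetric matrices remains valid in a doubly stochastic form, and for the real parts after a logarithmic widening that cannot be avoided in general. For the convection-diffusion-reaction problems of Section~\ref{secPDE}, it holds up to any tolerance, with a mesh-independent bound on the number of exceptions.

Some questions remain open. For $m>j/2$, Theorem~\ref{thmSharp} determines the best factor only up to an additive error of one. Its examples range over all admissible local matrices, so better bounds may hold for a particular discretization. We have not shown that~\eqref{mainIm} is sharp for real matrices. Finally, the constants $11$ and $13$ in Theorem~\ref{thmPDE} are not optimized, and reducing them would matter on coarse meshes.

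\end{document}
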